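\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\al}{\underline{\alpha}}
\newcommand{\ah}{\overline{\alpha}}
\newcommand{\gh}{\widehat{\gamma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Disturbance Bisimilar Abstractions of Incrementally Stable\\ Stochastic Control Systems from One It\^o Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite abstraction of a stochastic control system can be computed from its noise-free dynamics. Mallik, Soudjani, Schmuck and Majumdar gave a condition on the quantization parameters for this abstraction to be disturbance bisimilar to the sampled system. Their proof passes through an auxiliary diffusion and rests on two separate stochastic estimates.

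We give a proof with one application of It\^o's formula and no auxiliary diffusion. As in their work, the system evolves in a compact set and has an incremental Lyapunov function with bounded, positive semidefinite Hessian. The published constants need correction, and we prove the corrected theorem for all sampling times. The theorem with the published constants follows when $(1-e^{-\kappa\tau})\max\{1,\ell\}\le 1/e$, where $\kappa$ is the decay rate, $\tau$ the sampling time and $\ell$ the bound on the disturbance mismatch. Everywhere outside this range it has scalar counterexamples.
\end{abstract}

\section{Introduction}

Abstraction-based synthesis replaces a continuous plant by a finite model, solves the control problem on the model, and carries the solution back to the plant. The last step is justified by a relation that keeps the two systems close. For networks one wants a relation that can be checked one component at a time, and \emph{disturbance bisimulation} \cite{det} was designed for this purpose. Mallik, Soudjani, Schmuck and Majumdar \cite{src} applied it to stochastic differential equations. Their main theorem \cite[Thm.~4.2]{src} relates an incrementally stable system, in mean square, to the model obtained by rounding its noise-free trajectories to a grid.

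Their proof involves three trajectories: the true solution, the noise-free trajectory from a grid point, and an auxiliary noisy trajectory from that grid point. One stochastic estimate compares the auxiliary trajectory with the true solution. A second one \cite[Lemma~2.6]{src} compares it with the noise-free trajectory. Both are adapted from \cite{zamani}, and neither is proved in \cite{src}.

In this paper, we remove the auxiliary trajectory. We apply It\^o's formula once, to the Lyapunov function of the other two trajectories, and absorb the rounding error by concavity. Only the deterministic part of the Lyapunov inequality is used, and no lemma of \cite{src} or \cite{zamani} is needed. We keep the setting of \cite{src}: a compact region of evolution, a Lyapunov function with bounded, positive semidefinite Hessian, and bounded input and disturbance mismatches. Rem.~\ref{rem:reading} explains how we read its hypotheses.

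In this setting the theorem is \emph{false with its published constants}, even without noise. What we prove for all parameter values is therefore a corrected statement, with the same abstraction and the same relation (Thm.~\ref{thm:main}). It implies the published statement on exactly the range of $\kappa\tau$ and of the disturbance mismatch where that statement holds for all systems (Cor.~\ref{cor:published} and Prop.~\ref{prop:false}).

Our argument is closest to that of Pham, Tabareau and Slotine \cite[Sec.~2.4]{pham}. The idea of comparing a noisy and a noise-free trajectory directly, from different initial states, comes from their work on quadratic metrics. The use of Hessian bounds to control the It\^o term is taken from Zamani et al.\ \cite{zamani}. The pattern of contracting and then rounding is standard for deterministic systems \cite{girard,borri}. What we add is the rounding step that turns the direct comparison into a condition of the form used in \cite{src}, together with the counterexamples. The continuous-time abstractions in \cite{zamani,switched,jagtap} rest, like \cite{src}, on a separate lemma about noisy and noise-free trajectories. The recent work \cite{saharsh} treats discrete-time networks by chaining two bisimulations through the noise-free system.

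Sec.~\ref{sec:sys} and Sec.~\ref{sec:metric} fix the systems and the assumptions. Sec.~\ref{sec:bisim} states the theorem and compares it with the published one, and Sec.~\ref{sec:net} applies it to networks. The proofs are collected in the appendix, whose first part is the complete proof of the theorem.

\section{Stochastic Control Systems}\label{sec:sys}

The definitions in this section and the next follow \cite{src}.

\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm of a vector, the induced norm of a matrix, and the essential supremum norm of a signal. The Frobenius norm is $\|\cdot\|_F$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. For random vectors, $d(x,x'):=(\E\|x-x'\|^2)^{1/2}$, and points are regarded as constant random vectors. For $A\subseteq\R^k$ and $\eta>0$, let $[A]_\eta:=A\cap 2\eta\mathbb Z^k$.

\subsection{System Model}
Let $B$ be an $r$-dimensional Brownian motion with respect to a filtration satisfying the usual conditions. A \emph{stochastic control system} $\Sigma$ is an equation in $\R^n$,
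\[
d\xi(t)=f(\xi(t),\mu(t),\nu(t))\,dt+\sigma(\xi(t))\,dB_t .
\]
The input $\mu$ takes values in a compact set $U$. The disturbance $\nu$ belongs to a given class of progressively measurable processes with values in a compact set $W$. The solution from a state $x$, measurable at the initial time, is $\xi_{x\mu\nu}$. The solution with $\sigma$ replaced by zero is $\bar\xi_{x\mu\nu}$.

\begin{assumption}\label{as:sys}
The map $f$ is Lipschitz, $\sigma$ is Lipschitz with constant $L_\sigma$, and $\sigma(0)=0$. The evolution is confined to a compact set $D$: all states and trajectories considered, concrete or abstract, take values in $D$.
\end{assumption}

\subsection{Incremental Lyapunov Functions}
\begin{definition}\label{def:lyap}
A continuous $V:\R^n\times\R^n\to\R_{\ge0}$, smooth off the diagonal, is a \emph{$\delta$-ISS-$M_2$ Lyapunov function} if there are $\kappa>0$ and $\al,\ah,\sigma_u,\sigma_d\in\mathcal K_\infty$, with $\al$ convex and $\ah,\sigma_d$ concave, such that
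\[
\al(\|x-x'\|^2)\le V(x,x')\le\ah(\|x-x'\|^2)
\]
and, for all $x\ne x'$, $u,u'\in U$ and $w,w'\in W$,
\begin{equation}\label{eq:lyap}
\kappa V+\nabla V\cdot\begin{bmatrix}f(x,u,w)\\ f(x',u',w')\end{bmatrix}
+\tfrac12\Tr(S^T\nabla^2V\,S)
\le\sigma_u(\|u-u'\|)+\sigma_d(\|w-w'\|^2),
\qquad S:=\begin{bmatrix}\sigma(x)\\ \sigma(x')\end{bmatrix}.
\end{equation}
\end{definition}

\begin{assumption}\label{as:V}
The system has such a function $V$, and $0\preceq\nabla^2V\preceq P$ everywhere for a constant matrix $P\in\R^{2n\times2n}$. Moreover, $\gh\in\mathcal K_\infty$ is a concave function with
\begin{equation}\label{eq:gamma}
|V(x',x)-V(x'',x)|\le\gh(\|x'-x''\|)\qquad\text{for all }x,x',x''\in D.
\end{equation}
\end{assumption}

\begin{remark}\label{rem:reading}
The Hessian bound is the hypothesis of \cite[Lemma~2.6]{src}. It is part of the published theorem, whose noise term contains $P$. Inequality \eqref{eq:gamma} is written in \cite{src} on all of $\R^n$, where it cannot hold, since $V$ grows at least quadratically and $\gh$ at most linearly. We impose it on $D$, as the accompanying text there intends. We also state it in the first argument of $V$, which is how the proof in \cite{src} uses it.\footnote{It is displayed there in the second argument. The two forms agree if $V$ is symmetric, and also if the domain has a center of symmetry $o$, as a box or $\R^n$ does. Indeed, for $q$ on the diagonal, convexity gives $V(y+q)\le(1-t)V(y/(1-t))+tV(q/t)\to V(y)$ as $t\downarrow0$. The same holds for $-q$, so $V(x,x')$ depends only on $x-x'$ and equals $V(2o-x',2o-x)$.}
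\end{remark}

\subsection{The Noise Term}
Fix a sampling time $\tau>0$. Let $b$ be any continuous function with $\E\|\xi(t)\|^2\le b(t)$ for all solutions starting in $D$. The constant $\max_{x\in D}\|x\|^2$ is always a valid choice. Put
\[
\theta:=1-e^{-\kappa\tau},\qquad
c:=\tfrac12\|\sqrt P\|^2\,n\min\{n,r\}\,L_\sigma^2,\qquad
H:=c\int_0^\tau e^{-\kappa(\tau-t)}b(t)\,dt,\qquad
h_*:=\al^{-1}(\theta H).
\]

\section{Sampled and Symbolic Metric Systems}\label{sec:metric}

We associate two transition systems with $\Sigma$, both carrying the metric $d$. Time is counted from the start of the current transition, and constant signals are identified with their values.

\begin{definition}
The \emph{sampled system} $\mathcal P_\tau(\Sigma)$ has the $D$-valued random vectors as states. Under a constant input $u\in U$ and a disturbance $\nu$, the successor of $x$ is $\xi_{xu\nu}(\tau)$.
\end{definition}

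\begin{definition}
Let $\eta,\omega>0$ and let $\widetilde W\subseteq W$ be countable. The \emph{abstraction} $\mathcal P_{\tau\eta\omega}(\Sigma)$ has the finite state set $[D]_\eta$. Under constant signals $\hat u\in[U]_\omega$ and $\hat w\in\widetilde W$, the successors of $\hat x$ are the grid points $\hat x'$ with $\|\hat x'-\bar\xi_{\hat x\hat u\hat w}(\tau)\|\le\eta$.
\end{definition}

Disturbances are compared by a vector-valued metric $\mathbf e$ and a tolerance vector $\tilde\eps$. We call $(\hat w,\nu)$ \emph{matched} if $\mathbf e(\hat w,\nu(0))\le\tilde\eps$ componentwise.

\begin{assumption}\label{as:quant}
Each $u\in U$ is within $\omega$ of a point of $[U]_\omega$. There is $\ell\ge0$ such that every matched pair satisfies $d(\hat w,\nu(t))\le\ell$ for $t\in[0,\tau]$.
\end{assumption}

The first part is used without comment in the proof in \cite{src}. The second is supplied there by Assumptions 3 and 5, with $\ell=\psi(\tau)+\|\tilde\eps\|$, where $\psi\in\mathcal K_\infty$ bounds the growth of the mismatch between samples.

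\section{Disturbance Bisimulation}\label{sec:bisim}

We first recall the relation and state the theorem. We then determine how much of the published statement is true.

\begin{definition}[\cite{det,src}]\label{def:bisim}
A relation $R$ between the states of $\mathcal P_{\tau\eta\omega}(\Sigma)$ and $\mathcal P_\tau(\Sigma)$ is a \emph{disturbance bisimulation with parameters $(\eps,\tilde\eps)$} if every $(\hat x,x)\in R$ satisfies:
\begin{itemize}
\item[(a)] $d(\hat x,x)\le\eps$;
\item[(b)] each $\hat u\in[U]_\omega$ has a response $u\in U$ such that, under all matched disturbances, all pairs of successors lie in $R$;
\item[(c)] each $u\in U$ has a response $\hat u\in[U]_\omega$ with the same property.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:sys}--\ref{as:quant} hold, and let $\eps>0$ satisfy
\begin{equation}\label{eq:cond}
\gh\bigl(\eta+\sqrt{h_*}\bigr)\le\theta\,\al(\eps^2)-\frac{\theta}{\kappa}\bigl(\sigma_u(\omega)+\sigma_d(\ell^2)\bigr).
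\end{equation}
Then
\[
R:=\{(\hat x,x)\mid \E V(\hat x,x)\le\al(\eps^2)\}
\]
is a disturbance bisimulation with parameters $(\eps,\tilde\eps)$ between $\mathcal P_{\tau\eta\omega}(\Sigma)$ and $\mathcal P_\tau(\Sigma)$.
\end{theorem}

The published condition involves some further data. In \cite[Sec.~IV]{src} the origin is an equilibrium under the zero input and the zero disturbance, which we take to be admissible. The system is also assumed to be $\delta$-ISS-$M_2$: there are $\beta\in\mathcal{KL}$ and $\rho_u,\rho_d\in\mathcal K_\infty$ with
\begin{equation}\label{eq:iss}
\E\|\xi_{x\mu\nu}(t)-\xi_{x'\mu'\nu'}(t)\|^2\le\beta(\E\|x-x'\|^2,t)+\rho_u(\|\mu-\mu'\|)+\rho_d(\E\|\nu-\nu'\|^2).
\end{equation}
We call this, together with Assumptions \ref{as:sys}--\ref{as:quant} and $\ell=\psi(\tau)+\|\tilde\eps\|$, the \emph{setting of} \cite{src}. Taking the second solution in \eqref{eq:iss} to be zero shows that we may use
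\[
b(t):=\beta\bigl(\max_{x\in D}\|x\|^2,t\bigr)+\rho_u\bigl(\max_{u\in U}\|u\|\bigr)+\rho_d\bigl(\max_{w\in W}\|w\|^2\bigr).
\]
With this $b$, the hypothesis of \cite[Thm.~4.2]{src} consists of $\eta\le\ah^{-1}(\al(\eps^2))$ and
\begin{equation}\label{eq:pub}
\gh\bigl(\eta+\sqrt h\bigr)\le\theta\,\al(\eps^2)-\frac1{e\kappa}\bigl(\sigma_u(\omega)+\sigma_d(\ell)\bigr),
\qquad h:=\al^{-1}\Bigl(c\,e^{-\kappa\tau}\int_0^\tau b(t)\,dt\Bigr).
\end{equation}

\begin{corollary}\label{cor:published}
In the setting of \cite{src}, suppose that $\theta\max\{1,\ell\}\le1/e$. Then \eqref{eq:pub} implies that $R$ is a disturbance bisimulation with parameters $(\eps,\tilde\eps)$.
\end{corollary}

For general parameters, the natural repair of \eqref{eq:pub} makes three replacements:
\begin{equation}\label{eq:repair}
1/e\ \to\ \theta,\qquad \sigma_d(\ell)\ \to\ \sigma_d(\ell^2),\qquad h\ \to\ \al^{-1}(H).
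\end{equation}
The second restores the square in \eqref{eq:lyap}. The other two restore the weight $e^{-\kappa(\tau-t)}$ in an integral where $e^{-\kappa\tau}$ was used; compare \cite[arXiv version, (3.3)]{zamani}. Since $h_*\le\al^{-1}(H)$, Thm.~\ref{thm:main} contains the repaired statement for all parameter values.

\begin{proposition}\label{prop:false}
Let $\theta\in(0,1)$ and $\ell>0$ satisfy $\theta\max\{1,\ell\}>1/e$. There is a scalar system in the setting of \cite{src}, with these values of $\theta$ and $\ell$, for which $\eta\le\ah^{-1}(\al(\eps^2))$ and \eqref{eq:pub} hold but $R$ is not a disturbance bisimulation with parameters $(\eps,\tilde\eps)$. The published statement also remains false if only two of the three replacements \eqref{eq:repair} are made.
\end{proposition}

\section{Compositional Abstraction}\label{sec:net}

Consider finitely many systems $\Sigma_i$, $i\in I$, on a common filtration. The disturbance of $\Sigma_i$ is the tuple of trajectories of its neighbors $j\in\mathcal N(i)\subseteq I\setminus\{i\}$. Its abstraction receives the abstract states of these neighbors, held constant over each period. Given precisions $\eps_j>0$, a disturbance pair is matched if $d(\hat x_j,x_j)\le\eps_j$ for every neighbor at the start of the period.

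As in \cite{det}, the composition over $I'\subseteq I$ has tuples of states and inputs and carries the metric $\max_{i\in I'}d(\hat x_i,x_i)$. Its disturbances come from the set $\mathcal N(I')$ of neighbors outside $I'$.

\begin{corollary}\label{cor:net}
If every component satisfies the hypotheses of Thm.~\ref{thm:main}, with relation $R_i$, then $\prod_{i\in I'}R_i$ is a disturbance bisimulation between the composed abstractions and the composed sampled systems. Its parameters are $\max_{i\in I'}\eps_i$ and $(\eps_j)_{j\in\mathcal N(I')}$. One valid choice in Assumption~\ref{as:quant} is
\[
\ell_i^2=\sum_{j\in\mathcal N(i)}\bigl(\eps_j+M_j\tau+K_j\sqrt\tau\bigr)^2,
\]
where $M_j$ bounds $\|f_j\|$ on $D_j\times U_j\times W_j$ and $K_j$ bounds $\|\sigma_j\|_F$ on $D_j$.
\end{corollary}

\section{Conclusion}

For systems confined to a compact set, with an incremental Lyapunov function whose Hessian is bounded and positive semidefinite, disturbance bisimilarity under condition \eqref{eq:cond} follows from one It\^o estimate and concavity. This proves the corrected form of the main theorem of \cite{src}. It also proves the published form when $\theta\max\{1,\ell\}\le1/e$, and this range cannot be enlarged.

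\appendix

\subsection{Proof of Thm.~\ref{thm:main}}

Put $a:=\al(\eps^2)$, $s:=\sqrt{h_*}$ and $g:=\gh(\eta+s)$, and let $(\hat x,x)\in R$. Jensen's inequality gives $\al(d(\hat x,x)^2)\le\E V(\hat x,x)\le a$, which is (a).

For (b), respond with $u=\hat u$. For (c), respond with a point $\hat u\in[U]_\omega$ nearest to $u$. In both cases $\|u-\hat u\|\le\omega$. Fix a matched pair $(\hat w,\nu)$, write $z:=\bar\xi_{\hat x\hat u\hat w}$ and $\xi:=\xi_{xu\nu}$, and let $\hat x'$ be any abstract successor. We must show that $T:=\E V(\hat x',\xi(\tau))\le a$.

\medskip\noindent\emph{Step 1: the It\^o estimate.}
The process $(z,\xi)$ has drift and diffusion
\[
F=\begin{bmatrix}f(z,\hat u,\hat w)\\ f(\xi,u,\nu)\end{bmatrix},\qquad
G=\begin{bmatrix}0\\ \sigma(\xi)\end{bmatrix}.
\]
Since $\nabla^2V\succeq0$, we may drop the trace in \eqref{eq:lyap}. This gives
\[
\kappa V+\nabla V\cdot F\le\sigma_u(\omega)+\sigma_d(\|\hat w-\nu\|^2),
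\]
also on the diagonal, where $V$ and $\nabla V$ vanish. As $\sigma_d$ is concave, the right side has mean at most $\sigma_u(\omega)+\sigma_d(\ell^2)$. Since $\nabla^2V\preceq P$,
\[
\tfrac12\Tr(G^T\nabla^2V\,G)\le\tfrac12\lambda_{\max}(P)\|\sigma(\xi)\|_F^2\le\tfrac12\|\sqrt P\|^2\,nL_\sigma^2\|\xi\|^2\le c\|\xi\|^2 .
\]
Apply It\^o's formula\footnote{If $\nabla^2V$ is discontinuous on the diagonal, obtain the first line of \eqref{eq:ito} for mollifications of $V$ and pass to the limit. They obey the same Hessian bounds, because $V(y)$ and $\frac12y^TPy-V(y)$ are convex, and they converge to $V$ in $C^1$ on compact sets.} to $e^{-\kappa(\tau-t)}V(z(t),\xi(t))$. The stochastic integral has a bounded integrand, hence mean zero. Using \eqref{eq:cond} in the last step, we get
\begin{equation}\label{eq:ito}
\begin{aligned}
v:=\E V(z(\tau),\xi(\tau))
&\le e^{-\kappa\tau}\,\E V(\hat x,x)+\int_0^\tau e^{-\kappa(\tau-t)}\,\E\bigl[\kappa V+\nabla V\cdot F+c\|\xi\|^2\bigr]dt\\
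&\le(1-\theta)a+\frac\theta\kappa\bigl(\sigma_u(\omega)+\sigma_d(\ell^2)\bigr)+H\\
&\le a-g+H .
\end{aligned}
\end{equation}

\noindent\emph{Step 2: rounding.}
Let $m:=\E\|z(\tau)-\xi(\tau)\|$, so that $\al(m^2)\le v$ by Jensen's inequality. Use \eqref{eq:gamma} to compare $\hat x'$ with $z(\tau)$, and then with $\xi(\tau)$. Since $V$ vanishes on the diagonal and $\gh$ is concave,
\begin{equation}\label{eq:two}
T\le v+\gh(\eta)\qquad\text{and}\qquad T\le\gh(\eta+m).
\end{equation}
If $\theta m\le s$, the second bound, concavity and \eqref{eq:cond} give $\theta T\le\gh(\theta\eta+\theta m)\le g\le\theta a$, as required.

Otherwise $\lambda:=s/m<\theta$. Convexity of $\al$ gives $\theta H=\al(\lambda^2m^2)\le\lambda^2v$, so $H\le\lambda v$. Average the bounds \eqref{eq:two} with weights $1-\lambda$ and $\lambda$. By concavity and \eqref{eq:ito},
\[
T\le(1-\lambda)v+\gh(\eta+\lambda m)\le v-H+g\le a .
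\]
This proves the theorem. \qed

\subsection{Proofs of the Remaining Statements}

\begin{proof}[Proof of Cor.~\ref{cor:published}]
We compare \eqref{eq:pub} with \eqref{eq:cond} term by term. First, $\theta\sigma_u(\omega)\le\sigma_u(\omega)/e$. Second, concavity gives $\theta\sigma_d(\ell^2)\le\theta\max\{1,\ell\}\sigma_d(\ell)\le\sigma_d(\ell)/e$. Third, $\theta\le1/2$ gives $\theta H\le(1-\theta)\,c\int_0^\tau b(t)\,dt=\al(h)$, so $h_*\le h$. Hence \eqref{eq:pub} implies \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:false}]
All examples have $D=[0,k]$, $V(x,x')=(x-x')^2$, $\al=\ah=\mathrm{id}$, $\gh(t)=2kt$ and $\mathbf e(w,w')=|w-w'|$. Disturbances are deterministic constants and $\widetilde W=\{0\}$. Any $\ell>\tilde\eps$ is then realized by $\psi(t)=(\ell-\tilde\eps)t/\tau$. We take $k/(2\eta)$ to be an integer, so that rounding preserves $D$, and take it large enough that $\eta\le\eps^2$.

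\emph{The input and disturbance terms.}
Consider $\dot x=-x+p$, where $p\in[0,k]$ is either the input or the disturbance. The set $D$ is invariant and $h=H=0$. The inequality $-2y^2+2yq\le-y^2+q^2$ gives \eqref{eq:lyap} with $\kappa=1$ and right side $|p-p'|^2$, and integrating it gives \eqref{eq:iss}. Put $\tau=-\ln(1-\theta)$ and $\sigma_u(t)=t^2$.
\begin{itemize}
\item If $\theta>1/e$, let $p$ be the input. Take $k=\omega=1$, $U=[0,1]$, $W=\{0\}$, $\tilde\eps=0$ and $\sigma_d(t)=\delta t$. Then $[U]_\omega=\{0\}$. The right side of \eqref{eq:pub} is $\theta\eps^2-(1+\delta\ell)/e$, which is positive for some $\eps<k$ and $\delta>0$.
\item If $\theta\ell>1/e$, let $p$ be the disturbance. Take $U=\{0\}$, $W=[0,k]$, $\tilde\eps=k$ and $\sigma_d(t)=t$. The right side of \eqref{eq:pub} is $\theta\eps^2-(\omega^2+\ell)/e$, which is positive for some $\eps<k<\ell$ and $\omega>0$.
\end{itemize}
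In both cases \eqref{eq:pub} holds for small $\eta$, and $(0,\eps)\in R$. The abstraction can only use $p=0$, so it stays at $0$. With $p=k$ the concrete state moves to $\eps+\theta(k-\eps)>\eps$. Thus (c) fails. A numerical instance of the second case is $\tau=k=1$, $\ell=1.01$, $\eta=\omega=0.01$ and $\eps=0.9$, where the distance after one step exceeds $0.96$.

The first example still works if only the first replacement in \eqref{eq:repair} is omitted, since $\delta$ is arbitrary. If only the second is omitted, use the second example with $\ell>1$. The right side is then $\theta(\eps^2-\omega^2-\ell)$, which is again positive for some $\eps<k<\ell$ and $\omega>0$.

\emph{The noise term.}
Suppose that only the third replacement is omitted. Take $k=1$, $U=[0,1]$, $W=\{0\}$, $\tilde\eps=0$ and
\[
d\xi=(u-\xi)\,dt+\sigma(\xi)\,dB_t,\qquad \sigma(x)=\max\{0,\tfrac12-|x-\tfrac12|\}.
\]
Outside $D$ the diffusion vanishes and the drift points towards $D$, so $D$ is invariant. Since $L_\sigma=1$ and $-y^2+2yq\le-y^2/2+2q^2$, inequality \eqref{eq:lyap} holds with $\kappa=1/2$, $\sigma_u(t)=2t^2$ and $\sigma_d(t)=t$. It\^o's formula then gives \eqref{eq:iss} with $\beta(y,t)=ye^{-t/2}$, $\rho_u(t)=4t^2$ and $\rho_d(t)=t$. Hence $b\le5$, and $h\to0$ as $\tau\to\infty$. With $\eps=1/6$ and $\eta=\omega=\ell=1/(4N)$, the condition therefore holds for all large $\tau$ and all large integers $N$.

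Start from $(\frac12,\frac12)\in R$ and apply $u=\frac12$. The mean of $\xi$ stays at $\frac12$. Since $(\frac12-|y|)^2\ge\frac18-y^2$, its variance $Q$ satisfies
\[
\dot Q=-2Q+\E[\sigma(\xi)^2]\ge\tfrac18-3Q .
\]
Thus $Q(\tau)\ge(1-e^{-3\tau})/24>\eps^2$ for $\tau\ge1$. No deterministic point is within $\eps$ of $\xi(\tau)$ in the metric $d$, so (c) fails.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:net}]
We follow the composition argument of \cite[Thm.~1]{det}. Property (a) holds in each coordinate. For (b) and (c), respond in each coordinate as in Thm.~\ref{thm:main}. Every neighbor $j$ of a component $i\in I'$ starts within $\eps_j$ of its abstract state. This holds by (a) if $j\in I'$, and otherwise because the external disturbances are matched. Each component therefore sees a matched pair, and its successors lie in $R_i$.

Finally, Minkowski's inequality and the It\^o isometry give $d(\hat x_j,\xi_j(t))\le\eps_j+M_jt+K_j\sqrt t$. The squared infinity norm of a tuple is at most the sum of the squared norms of its entries, which gives the stated $\ell_i$.
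\end{proof}

\end{document}
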